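# How Far Away Is the Nearest Fair Auditor? A Square-Root Gap for Non-Comparative Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that stays close to an individually fair auditor is itself nearly individually fair. This paper asks how far that implication can be reversed. Suppose a system serves $n$ individuals, has outcomes in a finite-dimensional normed space, and violates no pairwise fairness constraint by more than $\gamma$. For scalar outcomes, an exactly fair auditor is known to exist within $\gamma/2$. We show that a bound independent of $n$ holds only for the maximum norm. For every other norm, the worst-case distance is at least of order $\gamma\sqrt n$ and at most $\gamma(n-1)/2$. Both ends occur. For lotteries over three decisions under total variation, the factor is $\sqrt{3n/8}+O(1)$. For lotteries on a fixed ordered scale with at least four levels, it is $\Theta(\sqrt n)$. It equals $(n-1)/2$ for every non-polyhedral norm, and it is linear for a dense set of polyhedral norms in each dimension above two.

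## I. Introduction

Automated services for lending, admissions and risk assessment often return several scores at once, or a lottery over decisions. Auditing them for individual fairness [2] requires comparing pairs of people. Telukunta and Nadendla [1] proposed a simpler audit, in which each outcome is compared with the outcome an auditor would assign to the same person. If the two always differ by less than $\epsilon$, the system inherits the auditor's individual fairness up to an additive $2\epsilon$.

Such an audit should also accept systems that deserve to pass. The converse given in [1, Prop. 2] transfers an auditor's unfairness to nearby systems. It leaves open whether a nearly fair system is close to *any* fair auditor. Three lines of work bear on this question.

(i) *Repairing Scalar Scores:* Additive slack is a standard relaxation of individual fairness [3]. For real scores, McShane's envelope [4] removes a violation of $\gamma$ by moving each score at most $\gamma/2$. Shah [5] recently used this identity to obtain sharp factors $\lfloor n/2\rfloor$ and $n-1$ for satisfying several fairness standards together. Those results concern scalar scores, for which a single standard causes no loss.

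(ii) *Vector-Valued Lipschitz Maps:* Vestfrid [6] studied uniform approximation of almost nonexpansive maps, with applications to spaces of continuous functions. Ciosmak [7] showed that scalar and Euclidean targets differ sharply for extensions that must stay near a given map. Basso [8] bounded the increase in Lipschitz constant caused by adding finitely many points. The special role of the maximum norm can be anticipated from Nachbin's extension theorem [9]. We know of no earlier growth rates in $n$ for the present problem, in which the Lipschitz constant may not increase.

(iii) *Networks in Equilibrium:* Our dual objects are weighted versions of geodesic nets [11], [12] in a normed space. We adapt the radial deformation of [12, Lemma 2.6] and the translation argument behind the tropical Bézout theorem [13]. Euclidean relatives of our planar estimate include the vertex bound for trivalent nets recalled in [12], and Serre's inequality [14].

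This paper studies the worst ratio $C(n)$ between the distance to the nearest fair auditor and the largest pairwise violation. The results are listed below. Implied constants may depend on the outcome space.

| Outcome space | $C(n)$ | Proposition |
|---|---|---|
| Any norm | at most $(n-1)/2$ | 2 |
| Maximum norm (classical) | $1/2$ | 2 |
| **Any norm not isometric to the maximum norm** | $\Omega(\sqrt n)$ | 3 |
| Three decisions, total variation | $\sqrt{3n/8}+O(1)$ | 4 |
| Polygonal norm with at least six sides | $\Theta(\sqrt n)$ | 3, 4 |
| Lotteries on $k\ge4$ ordered levels | $\Theta(\sqrt n)$ | 3, 5 |
| $k\ge4$ decisions, total variation | $\Omega(\sqrt n)$ and $O(n^{2/3})$ | 3, 5 |
| Non-polyhedral norm | exactly $(n-1)/2$ | 2 |
| A dense set of polyhedral norms, dimension $\ge3$ | $\Theta(n)$ | 6 |

Section II describes the model, and Section III proves these bounds. Section IV applies them to the screening of auditors. Section V works through an explicit lending system.

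## II. Comparative Justice for Vector-Valued Outcomes

A *population* is a finite metric space $(X,\mathcal D)$. Outcomes lie in a real normed space $Y$ of finite dimension $m\geq1$. Throughout, $n\ge2$.

**Definition 1** (Coarse Individual Fairness). A map $g:X\to Y$ is *$\gamma$-fair* if
$$\|g(i)-g(j)\|\le \mathcal D(i,j)+\gamma\qquad\text{for all } i,j\in X.$$
It is *fair* if this holds with $\gamma=0$.

In the language of [1], a $\gamma$-fair map is $(\kappa,\kappa+\gamma)$-individually fair for every $\kappa$.

**Definition 2** (Distance to a Fair Auditor). Let
$$\epsilon(g)=\min_{f\text{ fair}}\ \max_{i\in X}\|g(i)-f(i)\|.$$
Let $C_Y(n)$ be the supremum of $\epsilon(g)/\gamma$ over all $\gamma>0$, all populations of at most $n$ individuals, and all $\gamma$-fair maps $g$.

Thus $g$ is $\epsilon$-noncomparatively fair with respect to some fair auditor, in the sense of [1], exactly when $\epsilon>\epsilon(g)$.

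The constant is unchanged if $f$ and $g$ must take values in a nonexpansive retract of $Y$ with nonempty interior. Indeed, any instance can be scaled and translated into that set, and any auditor can be retracted onto it. This covers two kinds of lotteries.

*Ordered levels.* The validation in [1] compares decile scores by absolute difference. For lotteries on $\{1,\dots,k\}$, the corresponding metric is the earth mover's distance. Cumulative probabilities identify this space with $\{0\le y_1\le\dots\le y_{k-1}\le1\}\subset\ell_1^{k-1}$. Clipping the coordinates and then sorting them is a nonexpansive retraction.

*Unordered decisions.* Under total variation, lotteries on $k$ decisions lie in a translate of
$$T_k=\Big\{u\in\mathbb R^k:\sum_a u_a=0\Big\},\qquad \|u\|=\tfrac12\|u\|_1 .$$
The retraction is $x\mapsto x_+/\|x_+\|_1$. Suppose $x,y$ have coordinate sum $1$, and put $s=\|x_+\|_1$ and $t=\|y_+\|_1$. Then $s,t\ge1$ and $|s-t|\le\|x_--y_-\|_1$, so
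$$\|x_+/s-y_+/t\|_1\le\|x_+-y_+\|_1+|s-t|\le\|x-y\|_1.$$

## III. Non-comparative Fairness of Nearly Fair Systems

A functional $\sigma$ *norms* $u$ if $\|\sigma\|=1$ and $\sigma(u)=\|u\|$. The norm is *polyhedral* if its unit ball is a polytope. In that case, $\Sigma$ denotes the vertex set of the dual ball, and $N_\sigma$ denotes the cone of vectors normed by $\sigma\in\Sigma$. On the interior $N_\sigma^\circ$, the only norming functional is $\sigma$.

### A. Relation with Networks in Equilibrium

A violated constraint acts like a cable pulling two outcomes together. It is hard to shorten all the cables when their pulls nearly cancel.

**Definition 3** (Bent Net). A *net* has vertices $i$ placed at points $x_i\in Y$, and a finite nonempty list of edges, possibly parallel. An edge from $i$ to $j$ has a direction $u=x_j-x_i\ne0$, a weight $\omega>0$, and a *label* $\sigma$ that norms $u$. Seen from $j$, it has direction $-u$ and label $-\sigma$. The net is *bent* if any two edge directions $u,u'$ seen from the same vertex satisfy
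$$\|u-u'\|<\|u\|+\|u'\|.$$
Equivalently, no functional norms both $u$ and $-u'$.

Summing over the edges seen from $i$, put $d_i=\sum\omega$ and $F_i=\sum\omega\sigma$. The *weight* of the net is $W=\frac12\sum_i d_i$, and its *load* is $\mu=\sum_i\|F_i\|$. For any vectors $v_i\in Y$,
$$\sum_{\text{edges}}\omega\,\sigma(v_j-v_i)=-\sum_iF_i(v_i)\le\mu\max_i\|v_i\|. \tag{1}$$
Taking $v=x$ shows that $\mu>0$. For polyhedral norms we assume that all labels lie in $\Sigma$. Splitting edges into parallel edges achieves this without changing $W$, $\mu$ or bentness.

**Proposition 1.** *$C_Y(n)$ is the supremum of $W/\mu$ over bent nets with at most $n$ vertices.*

*Proof.* Take a bent net and a small $\gamma>0$. Give adjacent pairs length $\|x_i-x_j\|-\gamma$, and all other pairs length $\|x_i-x_j\|+1$. Let $\mathcal D$ be the shortest-path metric.

A simple path from $i$ to $j$ with at least two steps either uses a nonadjacent pair or uses two consecutive edges. By bentness, its length is at least $\|x_i-x_j\|+\beta-n\gamma$, where $\beta>0$ does not depend on $\gamma$. Hence $g(i)=x_i$ is $\gamma$-fair for small $\gamma$. If $f$ is fair, then $v=g-f$ satisfies $\sigma(v_j-v_i)\ge\gamma$ on every edge. By (1), $\epsilon(g)\ge\gamma W/\mu$.

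For the reverse inequality we use a standard variational argument for error bounds (cf. [10]). Let $A$ exceed the supremum, and let $g$ be $\gamma$-fair. Put
$$\Phi(x)=\max_{i\ne j}\big(\|x_i-x_j\|-\mathcal D(i,j)\big).$$
Choose $x$ minimizing the convex function $A\max(\Phi(x),0)+\max_i\|x_i-g(i)\|$. Comparison with $g$ gives $\max_i\|x_i-g(i)\|\le A\gamma$. It remains to show that $\Phi(x)\le0$.

Suppose $\Phi(x)>0$. By optimality, $\Phi$ has a subgradient at $x$ whose norm, dual to $\max_i\|v_i\|$, is at most $1/A$. This subgradient is a convex combination of functionals $v\mapsto\sigma(v_j-v_i)$, where $(i,j)$ attains $\Phi(x)$ and $\sigma$ norms $x_j-x_i$. It therefore defines a net with $W=1$ and $\mu\le1/A$. For edges $ij$ and $il$,
$$\|x_j-x_l\|\le\mathcal D(j,i)+\mathcal D(i,l)+\Phi(x)=\|x_j-x_i\|+\|x_l-x_i\|-\Phi(x).$$
So the net is bent, which contradicts the choice of $A$. ∎

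### B. Relation with the Outcome Norm

**Proposition 2.** *For every $Y$, we have $1/2\le C_Y(n)\le(n-1)/2$. The lower bound is an equality for $\ell_\infty^m$. The upper bound is an equality for every non-polyhedral norm.*

*Proof.* A single edge has $W/\mu=1/2$. In $\ell_\infty^m$, McShane's formula
$$f_a(i)=\min_j\big(g_a(j)+\mathcal D(i,j)\big)+\gamma/2$$
gives a fair map within $\gamma/2$ of any $\gamma$-fair $g$.

For the upper bound, write $\hat y=y/\|y\|$, with $\hat0=0$. If $\sigma$ norms $y'-y$, then $\sigma(\hat y'-\hat y)\ge0$. To see this, assume by symmetry that $\|y'\|\ge\|y\|$, and apply $\sigma$ to
$$\|y'\|(\hat y'-\hat y)=(y'-y)-(\|y'\|-\|y\|)\hat y.$$
Fix a vertex $l$ and take $v_i=\widehat{x_i-x_l}$ in the identity in (1). Every term on the left is nonnegative, and the edges at $l$ contribute $d_l$. Since $v_l=0$, we get $d_l\le\mu-\|F_l\|$. Summing over $l$ gives $2W\le(n-1)\mu$.

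Now let the norm be non-polyhedral. Vectors with a unique norming functional are dense. Their functionals form an infinite set, since otherwise the norm would be a maximum of finitely many functionals. So there are vectors $u,u'$ whose unique norming functionals $\sigma,\sigma'$ are distinct and arbitrarily close. The path on $n$ vertices whose steps alternate between $u$ and $u'$ is bent. With unit weights, it has $W=n-1$ and $\mu=2+(n-2)\|\sigma-\sigma'\|$. ∎

For instance, a bank that reports two scores per applicant has factor $1/2$ if outcomes are compared by the larger discrepancy. The factor becomes $(n-1)/2$ if they are compared by Euclidean distance. The next result shows that no norm gives slow but unbounded growth.

**Proposition 3.** *If $Y$ is not isometric to $\ell_\infty^m$, then $C_Y(n)\ge c_Y\sqrt n$ for some $c_Y>0$.*

*Proof.* By Proposition 2, we may assume that $Y$ is polyhedral. We first find a line $t\mapsto z+ty$ that meets $m$ open cones whose labels form a basis.

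Choose nested faces $G_0\subset\dots\subset G_{m-1}$ of the dual ball, with $\dim G_r=r$. We claim that for each $r$ there are $z,y$, numbers $t_0,\dots,t_r$, and $r+1$ affinely independent vertices of $G_r$, such that the $i$-th vertex uniquely maximizes $\sigma(z+t_iy)$ over $\sigma\in G_r$.

The case $r=0$ is trivial. For the inductive step, choose $h\in Y$ with $\sigma(h)=0$ on $G_r$ and $\sigma(h)>0$ at the other vertices of $G_{r+1}$. Replace $(z,y)$ by $(z-M^2h,\ y+Mh)$ for a large $M$. This adds $(tM-M^2)\sigma(h)$ to the objective. The old maximizers persist at $t_0,\dots,t_r$, while at $t_{r+1}=2M$ all maximizers lie outside $G_r$. A small perturbation of $z$ makes the new maximizer unique, proving the claim.

Add to $z$ a large multiple of a vector exposing $G_{m-1}$. The $m$ vertices then become unique maximizers over all of $\Sigma$. They form a basis, which we call $\sigma_1,\dots,\sigma_m$. By openness, the $t_i$ may be taken rational. With $P(a,b)=az+by$, we obtain $p_1,\dots,p_m\in\mathbb Z^2$ such that $P(p_i)\in N_{\sigma_i}^\circ$.

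Since $Y$ is not isometric to $\ell_\infty^m$, there is a label $\sigma_0\notin\{\pm\sigma_1,\dots,\pm\sigma_m\}$. After changing the signs of some pairs $(\sigma_i,p_i)$, we have
$$\sum_{i=0}^m a_i\sigma_i=0,\qquad a_0=1,\quad a_i\ge0.$$
Put $p_0=0$. Choose $w\in N_{\sigma_0}^\circ$ so small that $w+P(p_i)\in N_{\sigma_i}^\circ$ for every $i$.

For each $q\in\{1,\dots,s\}^2$, place a black vertex at $P(q)$ and a white vertex at $w+P(q)$. Join black $q$ to white $q+p_i$ with label $\sigma_i$ and weight $a_i$, whenever both vertices exist and $a_i>0$. Each edge has a unique norming functional and no two of the $\sigma_i$ are opposite, so the net is bent.

The forces cancel except at $O(s)$ vertices near the boundary of the square. Thus $W\ge s^2$ and $\mu=O(s)$. Take $s=\lfloor\sqrt{n/2}\rfloor$. ∎

### C. Relation with Randomized Decisions

We now show that the exponent $1/2$ is attained. For three decisions we also find the leading constant.

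**Proposition 4.** *Every two-dimensional polyhedral norm satisfies $C_Y(n)=O(\sqrt n)$. Moreover,*
$$\sqrt{3n/8}-2\ \le\ C_{T_3}(n)\ \le\ \sqrt{3n/8}+\tfrac12 .$$

*Proof. Step 1: the lower bound.* In $T_3$ the norm is $\max_a|u_a|$. The labels are $\pm\sigma_a$, where $\sigma_a(u)=u_a$, and $\sigma_1+\sigma_2+\sigma_3=0$. Put $z_a=e_a-\frac13(1,1,1)\in N_{\sigma_a}^\circ$.

The lines $u_a\in\mathbb Z$ cut the hexagon $\|u\|\le s$ into $6s^2$ triangles. Join the centroids of adjacent triangles by edges of unit weight. At each vertex the directions belong either to $\{z_1,z_2,z_3\}$ or to its negative, so this honeycomb is bent. The forces cancel except at the $6s$ vertices of degree two. Hence
$$\frac W\mu=\frac{9s^2-3s}{6s}=\frac{3s-1}2. \tag{2}$$
Taking $s=\lfloor\sqrt{n/6}\rfloor$ gives the lower bound, which is trivial for $n<6$.

*Step 2: an intersection number.* Consider a bent net in any polygonal norm. Fix $z_\sigma\in N_\sigma^\circ$ with $z_{-\sigma}=-z_\sigma$, using $\pm z_a$ in the case of $T_3$. Write $-F_i$ as a nonnegative combination of labels with total weight $\|F_i\|$. For each term, attach at $x_i$ a ray with that label $\sigma$, that weight, and direction $z_\sigma$. Every vertex is now balanced, and the rays have total weight $\mu$.

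Call the segments and rays *pieces*. For generic $h\in Y$, define
$$I(h)=\sum_{(e,e'):\ h\in e-e'}\omega\omega'\,|\det(\sigma,\sigma')|,$$
where the sum is over ordered pairs of pieces. We claim that $I$ is constant almost everywhere.

Balance says that the $Y^*$-valued chain $\sum\omega\sigma[e]$ has zero boundary. Hence so does
$$\sum_{e,e'}\omega\omega'\det(\sigma,\sigma')\,[e]\times[e'].$$
Push this chain forward under $(y,y')\mapsto y-y'$. The map is proper on every cell except a product of two rays with the same direction, and those cells have coefficient zero. The image is a locally finite polyhedral 2-cycle in the plane, so it has constant multiplicity. In dual bases,
$$\det(\sigma,\sigma')\det(u,u')=\|u\|\|u'\|-\sigma(u')\sigma'(u)\ge0.$$
All cells therefore contribute with the same sign, and the multiplicity is $-I(h)$. This proves the claim.

*Step 3: small translations.* Let $\tau_i$ be the largest number such that three labels positively spanning $Y^*$ each have weight at least $\tau_i$ among the pieces seen from $i$. Suppose $\tau_i>0$. For each of the three labels, choose two pieces independently with probability proportional to weight. Denote their directions by $u_a,u_a'$, for $a=1,2,3$.

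The vectors
$$u_1,\ -u_3',\ u_2,\ -u_1',\ u_3,\ -u_2'$$
lie in six distinct cones $N_\sigma$, in cyclic order, and consecutive angles are less than $\pi$. So a generic $h$ lies in $\operatorname{cone}(u_a,-u_b')$ for some $a\ne b$. If $h$ is small, the corresponding pair of pieces contributes to $I(h)$.

Taking expectations shows that the pairs at $i$ contribute at least $\delta\tau_i^2$, where $\delta$ is the least nonzero value of $|\det(\sigma,\sigma')|$. Nonparallel pieces share at most one vertex, so
$$I\ge\delta\sum_i\tau_i^2. \tag{3}$$

Next cancel opposite labels among the pieces at $i$. By bentness, no two *edges* there have opposite labels. What remains is therefore a positive linear relation of total weight at least $d_i-\|F_i\|$, with no opposite pair in its support. It is a sum of at most $|\Sigma|$ positive relations on three labels each. There are finitely many such relations up to scale, so
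$$d_i\le K\tau_i+\|F_i\| \tag{4}$$
for a constant $K$ depending on $Y$. In $T_3$, the remaining relation is a multiple of $\pm(\sigma_1+\sigma_2+\sigma_3)=0$, so $K=3$ works.

*Step 4: large translations.* Send $h$ to infinity in a direction different from every $z_\sigma$. Only pairs of rays can contribute, so $I=O(\mu^2)$. Together with (3), (4) and Cauchy–Schwarz, this gives $W=O(\mu\sqrt n)$.

For $T_3$, normalize all nonzero determinants of labels to have absolute value $1$. Let $a_c$ and $b_c$ be the total ray weights with labels $\sigma_c$ and $-\sigma_c$. The ray forces sum to zero, so $a_c=r_c+t$ and $b_c=r_c-t$ for some $t$, where $r_1+r_2+r_3=\mu/2$. For large $h$ in a direction strictly between $z_1$ and $-z_3$,
$$\begin{aligned}I&=a_1a_3+b_1b_3+a_1b_2+a_2b_1+a_2b_3+a_3b_2\\&=2(r_1r_2+r_2r_3+r_3r_1)-2t^2\ \le\ \mu^2/6.\end{aligned}$$
Therefore $2W\le3\mu\sqrt{n/6}+\mu$, which is the stated upper bound. ∎

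Propositions 2–4 settle the order of growth for every planar norm. It is constant for parallelograms, $\sqrt n$ for other polygons, and $n$ otherwise. For lotteries in higher dimensions, we count meetings of paths.

**Proposition 5.** *We have $C_{\ell_1^m}(n)\le m+m^{3/2}\sqrt n$ and $C_{T_k}(n)\le k^2+k^{7/3}n^{2/3}$.*

*Proof.* In both spaces, bentness means that any two directions $u,u'$ at a vertex satisfy $u_cu_c'>0$ for some coordinate $c$.

Let $v$ be a unit vector with $\sigma(v)\in\{0,\pm1\}$ for all labels. Discard the edges with $\sigma(v)=0$, and orient the others so that $\sigma(v)=1$. Their weights form a flow with net outflow $F_i(v)$ at $i$. Decompose it into cycles and simple paths, the latter of total weight at most $\mu/2$. Call these the *$v$-paths*. Every edge counted below strictly changes a coordinate that is monotone along the flow in question. It therefore lies on no cycle, and paths carry its entire weight.

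*The space $\ell_1^m$.* The labels are sign vectors. Fix a coordinate $a$. At vertex $i$, let $E_i$ consist of the edges with $u_a>0$, and let $w_i$ be their weight. Let $E_i'$ consist of the edges with $\sigma(e_a)=-1$. Their weight is at least $w_i-\|F_i\|$.

For $c\ne a$ and $s=\pm1$, let $p_i^{c,s}$ and $q_i^{c,s}$ be the weights of the edges with $su_c>0$ in $E_i$ and $E_i'$, respectively. Bentness gives
$$w_i(w_i-\|F_i\|)_+\le\sum_{c,s}p_i^{c,s}q_i^{c,s}. \tag{5}$$

Fix $c,s$. The product $p_i^{c,s}q_i^{c,s}$ counts, with weights, pairs consisting of a $\frac12(e_a+se_c)$-path and a $\frac12(-e_a+se_c)$-path that leave $i$ through the indicated edges. Suppose a pair is counted at two vertices, whose positions differ by $y$. The first path forces $s\,y_ay_c>0$, and the second forces $s\,y_ay_c\le0$. So each pair is counted at most once, and
$$\sum_i p_i^{c,s}q_i^{c,s}\le\mu^2/4.$$
By (5), $\sum_i(w_i-\|F_i\|)_+^2\le m\mu^2$. Hence $\sum_iw_i\le(1+\sqrt{mn})\mu$. Summing over $a$ counts every edge at least once and gives the first bound.

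*The space $T_k$.* The labels are $u\mapsto\sum_{a\in S}u_a$ for nonempty proper subsets $S$. Along an $(e_a-e_b)$-path, coordinate $a$ never decreases and coordinate $b$ never increases.

Fix $a\ne b$. Let $E_i$ consist of the edges with $u_a>0>u_b$, and let $E_i'$ consist of those with $\sigma(e_a-e_b)=-1$. Define $w_i,p_i^{c,s},q_i^{c,s}$ as before. Then (5) holds with $c\notin\{a,b\}$.

For $s=1$, the product $w_ip_i^{c,s}q_i^{c,s}$ counts triples of paths for the vectors $e_a-e_b$, $e_c-e_b$ and $e_c-e_a$. A triple counted twice would give
$$y_ay_b<0,\qquad y_cy_b<0,\qquad y_cy_a\le0,$$
which is impossible. For $s=-1$, use $e_a-e_b$, $e_a-e_c$ and $e_b-e_c$. These give $y_ay_b<0$, $y_ay_c<0$ and $y_by_c\le0$, which is again impossible.

Thus $\sum_i w_ip_i^{c,s}q_i^{c,s}\le\mu^3/8$, and so $\sum_i(w_i-\|F_i\|)_+^3\le k\mu^3$. Apply Hölder's inequality and sum over $a,b$. ∎

Consider a bank that issues randomized credit grades. The space $\ell_1^{k-1}$ is isometric to $\ell_\infty^{k-1}$ exactly when $k\le3$. With three grades the factor is therefore $1/2$. Adding a fourth grade raises it to $\Theta(\sqrt n)$, and the same order holds for deciles.

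### D. Relation with Contractive Projections

One might expect the square-root bound to hold for all polyhedral norms. It fails from dimension three onward.

**Proposition 6.** *Let $Y$ be polyhedral, of dimension $m\ge3$. Suppose that no linear projection of rank $2,\dots,m-1$ has norm one. Then $C_Y(n)=\Theta(n)$.*

Bosznay and Garay [15] proved that the condition on projections holds on an open dense set of norms in every dimension $m\ge3$. Since polyhedral norms are dense, the proposition applies arbitrarily close to any given norm.

*Proof.* Call a $Y$-valued map $V$ on a subset of $Y$ *monotone* if
$$\sigma\big(V(y)-V(x)\big)\ge0\qquad\text{whenever }\sigma\in\Sigma\text{ and }y-x\in N_\sigma.$$
Fix $\sigma_0\in\Sigma$, and put $H=\ker\sigma_0$.

*Step 1: every bounded monotone map $V:Y\to H$ is constant.* Let $A:Y\to H$ be nonzero, linear and monotone. Applying a functional in $\Sigma$ that norms $u$ gives $\|u+tAu\|\ge\|u\|$ for $t\ge0$. So $(I+tA)^{-1}$ exists and has norm at most one.

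Let $Q$ be a limit point of these inverses as $t\to\infty$. It fixes $\ker A$ pointwise. Moreover, $A(I+tA)^{-1}=(I-(I+tA)^{-1})/t$ gives $AQ=QA=0$. Thus $Q$ is a contractive projection onto $\ker A$ that kills the range of $A$.

The kernel is nonzero and proper, so by hypothesis it has dimension one. Hence $A$ has range $H$ and is invertible on $H$. Also $\det(A|_H)>0$, because $I+tA$ is invertible on $H$ for all $t\ge0$. By compactness, there is a constant $K_0$ such that
$$\|A\|^{m-1}\le K_0\det(A|_H) \tag{6}$$
for every linear monotone $A:Y\to H$.

Now let $V$ be bounded and monotone. Each $\sigma\circ V$ is nondecreasing along a cone with nonempty interior. It is therefore measurable, since the boundaries of its nontrivial superlevel sets are Lipschitz graphs. Every mollification of $V$ is smooth, bounded and monotone, so its derivative satisfies (6).

Liouville's theorem for quasiregular maps [16] states that a bounded smooth $U:\mathbb R^r\to\mathbb R^r$, with $r\ge2$ and $\|DU\|^r\le K\det DU$, is constant. Apply it on each translate of $H$. By (6), the full derivative of every mollification vanishes. So $V$ is constant almost everywhere. Comparing $V(x)$ with values on $x\pm N_\sigma$ shows that it is constant everywhere.

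*Step 2: a finite version.* Write $\operatorname{osc}_ZV$ for the diameter of $V(Z)$. Choose $z_\sigma\in N_\sigma^\circ$ with $z_{-\sigma}=-z_\sigma$, and let $Z_0$ be the set of these points. We claim that there are a finite set $Z\supset Z_0$ and a constant $K$ such that every monotone $V$ on $Z$ satisfies
$$\operatorname{osc}_{Z_0}V\le\tfrac14\operatorname{osc}_ZV+K\operatorname{osc}_Z(\sigma_0\circ V). \tag{7}$$

Otherwise, choose a counterexample for each pair $(Z,K)$. Normalize it so that $V(z_{\sigma_0})=0$ and $\operatorname{osc}_{Z_0}V=1$, and extend it by zero. Then $\|V\|\le4$ and $|\sigma_0\circ V|\le1/K$. By Tychonoff's theorem, these maps have a pointwise cluster point as $Z$ and $K$ increase. It is a bounded monotone map $Y\to H$ with oscillation $1$ on $Z_0$, contradicting Step 1.

Choose a ball $B$ about $0$ so small that $z_\sigma+B\subset N_\sigma$ for every $\sigma$. If $V$ is monotone on a set containing $Z_0$ and a point $y\in B$, then
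$$\sigma(V(-z_\sigma))\le\sigma(V(y))\le\sigma(V(z_\sigma)).$$
So the oscillation of $V$ on the part of its domain in $B$ is at most $\operatorname{osc}_{Z_0}V$.

*Step 3: iteration.* Choose $z\in N_{\sigma_0}^\circ$ in the interior of $B$, and a ball $R\supset B\cup Z$. For small $\theta>0$, the maps $S_\pm(y)=\pm z+\theta y$ satisfy
$$S_\pm(R)\subset B,\qquad S_+(R)-S_-(R)\subset N_{\sigma_0}^\circ.$$
Compositions of $l$ of these maps give $2^l$ copies of $Z$ at *level $l$*. In lexicographic order, every vector from an earlier copy to a later copy at the same level lies in $N_{\sigma_0}^\circ$. Let $X$ be the union of levels $0,\dots,L$. Then $|X|\le2^{L+1}|Z|$.

Let $V$ be monotone on $X$, with $\|V\|\le M$. Let $O_l$ be the sum of its oscillations over the copies at level $l$. By the ordering, the oscillations of $\sigma_0\circ V$ over these copies sum to at most $2M$. Applying Step 2 to each copy and its two children gives
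$$O_{l+1}\le\tfrac12O_l+4KM.$$
Since $O_0\le2M$, we obtain
$$O_L\le(2+8K)M. \tag{8}$$

*Step 4: the population.* Choose $\rho\in\Sigma\setminus\{\pm\sigma_0\}$. In each copy at level $L$, mark the pair corresponding to $\pm z_\rho$. Give marked pairs length $\|x-y\|-\gamma$, and all other pairs in $X$ length $\|x-y\|$. Let $\mathcal D$ be the shortest-path metric.

A simple path with two marked steps has norm length strictly greater than the distance between its ends. Otherwise, one $\sigma\in\Sigma$ would norm every step. A marked step would force $\sigma=\pm\rho$, while the displacement between the two copies would force $\sigma=\pm\sigma_0$. There are finitely many simple paths, so $g(x)=x$ is $\gamma$-fair for small $\gamma$.

If $f$ is fair, then $V=g-f$ is monotone, because $\mathcal D(x,y)\le\|x-y\|$. Its oscillation on each marked pair is at least $\gamma$. Thus (8) gives $\epsilon(g)\ge2^L\gamma/(2+8K)$. Choosing $L$ maximal with $2^{L+1}|Z|\le n$ gives the linear lower bound for large $n$. Proposition 2 gives the upper bound. ∎

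## IV. Limits on Identifying Fair Auditors

The screening rule of [1, Cor. 1] accepts an unknown auditor whose judgements are within $\epsilon$ of a benchmark. Take the benchmark to be fair, and allow it to be chosen separately for each auditor, in that auditor's favour.

**Corollary 1** (to Propositions 2–6). *Suppose the rule accepts every $\gamma$-fair auditor with outcomes in $Y$, on every population of at most $n$ individuals. Then $\epsilon\ge C_Y(n)\gamma$. For every $0\le\gamma'<2C_Y(n)\gamma$, the rule also accepts an auditor who is not $\gamma'$-fair. In particular, unless $Y$ is isometric to $\ell_\infty^m$, it admits violations of order $\gamma\sqrt n$.*

*Proof.* The first assertion follows from Definition 2. Choose $\gamma''$ with $\gamma'<\gamma''<2\epsilon$. Give two individuals at distance $1$ outcomes at distance $1+\gamma''$. Moving each outcome towards the other by $\gamma''/2$ produces a fair benchmark, so this auditor is accepted. The last assertion follows from Proposition 3. ∎

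## V. A Worked Example

Several constructions above use a very small $\gamma$. The honeycomb does not need one.

Consider a bank that randomizes among approval, referral and denial. Its $n=6s^2$ applicants are the honeycomb vertices $x_i$ from Proposition 4. Let $r(i,j)$ be their graph distance, and put
$$\lambda=\frac1{3s-1},\qquad \mathcal D(i,j)=\frac\lambda2\,r(i,j),\qquad g(i)=\Big(\frac13,\frac13,\frac13\Big)+\lambda x_i.$$
Every centroid has $\|x_i\|\le s-\frac13$, so $g(i)$ is a lottery.

One step in the honeycomb has norm $2/3$, and the sum of two consecutive steps has norm at most $1$. Hence $\|x_i-x_j\|\le r(i,j)/2+1/6$. The bank is therefore $\gamma$-fair with $\gamma=\lambda/6$, and every edge is violated by exactly $\gamma$.

Equations (1) and (2) give $\epsilon(g)\ge1/12$. Shrinking all the lotteries towards the uniform one by a factor $3/4$ gives a fair auditor within $1/12$. Thus $\epsilon(g)=1/12$ for every $s$.

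| $s$ | Applicants | Largest violation | Distance to a fair auditor |
|---|---|---|---|
| 1 | 6 | $1/12$ | $1/12$ |
| 7 | 294 | $1/120$ | $1/12$ |
| 27 | 4374 | $1/480$ | $1/12$ |

The last population is smaller than the COMPAS sample used in [1]. It already requires eighty times the tolerance that would suffice for scalar scores with the same violation.

## VI. Conclusion and Future Work

We showed that near-fairness implies closeness to a fair auditor, uniformly in the population size, only for the maximum norm. Every other norm loses a factor between order $\sqrt n$ and $(n-1)/2$, and both extremes occur. We determined the order of the loss for all planar norms, all non-polyhedral norms, all ordered scales, and a dense family of polyhedral norms.

The classification of polyhedral norms in dimension three and above is not complete. In particular, for total variation with $k\ge4$ decisions, our bounds $\Omega(\sqrt n)$ and $O(n^{2/3})$ do not match. The best dependence on the number of ordered levels also remains open.
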